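\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear]{natbib}

\newcommand{\bfA}{\mathbf{A}}\newcommand{\bfB}{\mathbf{B}}\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfF}{\mathbf{F}}\newcommand{\bfG}{\mathbf{G}}\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}\newcommand{\bfJ}{\mathbf{J}}\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfP}{\mathbf{P}}\newcommand{\bfQ}{\mathbf{Q}}\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfT}{\mathbf{T}}\newcommand{\bfU}{\mathbf{U}}\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfX}{\mathbf{X}}\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfe}{\mathbf{e}}\newcommand{\bfh}{\mathbf{h}}\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}\newcommand{\bfz}{\mathbf{z}}
\newcommand{\calC}{\mathcal{C}}\newcommand{\calG}{\mathcal{G}}\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}\newcommand{\calS}{\mathcal{S}}\newcommand{\calW}{\mathcal{W}}
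\newcommand{\one}{\bm{1}}\newcommand{\bTheta}{\bm{\Theta}}\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\E}{\mathbb{E}}\newcommand{\tp}{^{\intercal}}
\newcommand{\norm}[1]{\lVert #1\rVert}\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\tr}{trace}\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of the Consistency of\\ Representation-Aware Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering can be made to respect an individual-level fairness constraint by
restricting its eigenvectors to a subspace determined by a \emph{representation graph}.
Gupta and Dukkipati bounded the number of mistakes made by the unnormalized and normalized
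versions of this method under a fair planted partition model. We give one short proof of
both bounds. It needs no eigenspace perturbation theorem, no matrix concentration theorem,
and no earlier result on $k$-means: the tools are the spectral theorem, counting, and
Markov's inequality. The proof also removes the lower bounds on the eigengap and the
expected degree that the original theorems assume, and it improves the normalized bound by
a factor equal to the number of clusters.
\end{abstract}

\section{Introduction}

Suppose that a union divides its members into committees according to who works with whom.
Each member trusts certain colleagues to speak for them and would like every committee to
contain a fair share of those colleagues. As people tend to work with those they trust,
ordinary graph clustering is likely to put all of them in one committee. \citet{GD22}
proposed two spectral algorithms for problems of this kind, \textsc{URepSC} (unnormalized)
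and \textsc{NRepSC} (normalized). Their main results, Theorems~4.1 and~4.2, bound the error
of these algorithms on random graphs. This paper gives a simpler proof of those results.

\paragraph{Informal problem description:} A fixed \emph{representation graph} $\calR$
records who can speak for whom. A hidden partition splits the representatives of every node
evenly, and a random \emph{similarity graph} $\calG$ is drawn with edge probabilities that
depend on both the partition and $\calR$. The algorithms see the two graphs. We want to bound
the fraction of nodes that they place in the wrong cluster.

\paragraph{Contributions and results:} We prove a single bound for both algorithms
(Theorem~\ref{thm:main}), which contains both original theorems. The original argument has
eleven lemmas and a separate perturbation analysis for \textsc{NRepSC}. It also imports the
Davis--Kahan theorem, a subspace alignment inequality, Weyl's, Hoeffding's and Bernstein's
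inequalities, and two results of \citet{LR15}: their $k$-means lemma and their sharp spectral
bound for sparse random graphs. Our argument has four short lemmas and imports none of these
results.

\emph{First}, we split the expected Laplacian into a part that is scalar on centered feasible
vectors and a part that has edges only inside clusters. This identifies its bottom eigenspace
without constructing an eigenbasis (Lemma~\ref{lem:expected}).

\emph{Second}, we treat the computed eigenvectors one at a time. For a single eigenvector,
degree normalization only adds a small diagonal matrix to the noise. The two algorithms
therefore share one proof, and no matrix square root has to be perturbed
(Lemma~\ref{lem:vector}).

\emph{Third}, we read the mistakes off the rows of the difference between two projection
matrices. This step involves no centroids, no rotation of the embedding, and no assumption
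that the error is already small (Lemma~\ref{lem:round}).

\emph{Fourth}, one crude count of closed walks bounds the noise in the Laplacian, covering
the degrees and the adjacency matrix together (Lemma~\ref{lem:noise}).

\paragraph{Related work:} The closest works are \citet{GD22}, the companion paper
\citep{GD22b}, and \citet{KSAM19}, who treated the case of disjoint protected groups. Their
analyses adapt those of \citet{RCY11} and \citet{LR15} for unconstrained spectral clustering,
and we know of no other route to these theorems in the literature. We keep their broad
division into expectation, perturbation, rounding, and concentration.

The ingredients of our steps also have precedents. Normalized spectral clustering was posed
as a generalized eigenvalue problem by \citet{SM00}. Testing an eigenvalue equation against
the unwanted component of the eigenvector is the one-vector form of the residual argument of
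\citet{DK70}. Comparing partitions through their projections, and comparing each projection
with the spectral subspace, goes back to \citet{BJ06} and \citet{Meila06}. \citet{Meila12}
showed that this distance and the misclassification error are equivalent near zero, and
\citet{Sinop16} studied the corresponding distance in spectral norm. Lemma~\ref{lem:round} is
a global inequality of the same kind. Finally, up to its constant, Lemma~\ref{lem:noise} is a
known consequence of the matrix Bernstein inequality \citep{Oliveira09,Tropp12}. We prove it
directly by the classical trace method \citep{FK81}.

\paragraph{Notation:} The node set is $[N]=\{1,\dots,N\}$, and there are $K\ge2$ clusters. The
graphs $\calG$ and $\calR$ have symmetric adjacency matrices $\bfA,\bfR\in\{0,1\}^{N\times N}$,
with $A_{ii}=0$. The degree matrix of $\calG$ is $\bfD$ and its Laplacian is $\bfL=\bfD-\bfA$.
We write $\one_{\calC}$ for the indicator vector of a set $\calC$, and $\one$ and $\bfJ$ for the
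all-ones vector and matrix. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for
matrices, $\norm{\cdot}_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order.
Since $\bfx\tp\bfL\bfx=\sum_{i<j}A_{ij}(x_i-x_j)^2$, we have
\begin{equation}\label{eq:lap}
  0\preceq\bfL\preceq2\bfD,
\end{equation}
and the same holds for every graph with nonnegative edge weights.

\section{Representation constraint and representation-aware spectral clustering}

This section recalls the constraint and the algorithms of \citet{GD22}.

\subsection{Representation constraint}

A cluster $\calC$ meets the representation constraint if, for every node, it contains the
fraction $\abs{\calC}/N$ of that node's neighbors in $\calR$. Equivalently, $\one_{\calC}$ lies
in the \emph{feasible subspace}
\[
  \calW=\{\bfx\in\mathbb{R}^N:\ \bfR(\bfI-\bfJ/N)\bfx=0\}.
\]
Let the columns of $\bfY$ be an orthonormal basis of $\calW$.

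\subsection{The algorithms \textsc{URepSC} and \textsc{NRepSC}}

Each algorithm forms a matrix $\bfV$ of orthonormal eigenvectors for the $K$ smallest
eigenvalues of a symmetric matrix, and turns it into an $N\times K$ embedding of the nodes.
\begin{itemize}
  \item \textsc{URepSC} takes $\bfV$ from $\bfY\tp\bfL\bfY$. Its embedding is $\bfY\bfV$.
  \item \textsc{NRepSC} takes $\bfV$ from $\bfQ^{-1}\bfY\tp\bfL\bfY\bfQ^{-1}$, where
  $\bfQ=(\bfY\tp\bfD\bfY)^{1/2}$. Its embedding is $\bfY\bfQ^{-1}\bfV$.
\end{itemize}
The output $\hat\calC_1,\dots,\hat\calC_K$ is a $(1+\epsilon)$-approximate $k$-means
clustering of the rows of the embedding. That is, the sum of squared distances from the rows
to their cluster means is at most $1+\epsilon$ times the smallest possible value. If $\bfQ$ is
singular, we let \textsc{NRepSC} return an arbitrary partition.

\section{Analysis}

We describe the random graph model, state the error bound, and then derive the two original
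theorems from it.

\subsection{$\calR$-PP model}

\begin{definition}[$\calR$-PP; \citealp{GD22}]
Fix $\calR$, a partition $\calC_1,\dots,\calC_K$ of $[N]$, and $1\ge p\ge q\ge r\ge s\ge0$. The
entries $A_{ij}$, $i<j$, are independent Bernoulli variables. If $R_{ij}=1$, the mean of
$A_{ij}$ is $p$ when $i$ and $j$ share a cluster and $q$ when they do not. If $R_{ij}=0$, the
corresponding means are $r$ and $s$.
\end{definition}

For $i\ne j$ we can write these means as
\begin{equation}\label{eq:w}
  \E A_{ij}=s+(q-s)R_{ij}+w_{ij},\qquad
  w_{ij}=\begin{cases}
    p-q&\text{if $i,j$ share a cluster and }R_{ij}=1,\\
    r-s&\text{if $i,j$ share a cluster and }R_{ij}=0,\\
    0&\text{otherwise.}
  \end{cases}
\end{equation}
The weights $w_{ij}$ are nonnegative and vanish between clusters.

\subsection{Consistency results}

Each of the following conditions is assumed in both theorems of \citet{GD22}.

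\begin{assumption}\label{ass}
Every cluster has $N/K$ nodes, and $\rank\bfR\le N-K$. For some $d\ge K$, every node has
exactly $d/K$ neighbors in $\calR$ in each cluster, counting self-loops. In other words,
$\bfR\one_{\calC_k}=(d/K)\one$ for all $k\in[K]$.
\end{assumption}

Under this assumption $\bfR\one=d\one$. Hence $\ker\bfR$ is orthogonal to $\one$, and $\calW$
contains both $\ker\bfR$ and $\one$, so $\dim\calW\ge K+1$. Let $\calL=\E\bfL$, let
$\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\bfY\tp\calL\bfY$, and set
\[
  \gamma=\mu_{K+1}-\mu_K.
\]
All nodes of $\calG$ have the same expected degree, namely
\[
  \Delta=\lambda_1-p,\qquad\text{where }
  \lambda_1=qd+s(N-d)+(p-q)\frac dK+(r-s)\frac{N-d}{K}.
\]
Let $\bTheta,\hat\bTheta\in\{0,1\}^{N\times K}$ be the membership matrices of the planted and
returned partitions. The error is
$M(\bTheta,\hat\bTheta)=\min_{\bfU}\frac1N\norm{\bTheta-\hat\bTheta\bfU}_0$, where $\bfU$ ranges
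over permutation matrices and $\norm{\cdot}_0$ counts nonzero entries. It equals twice the
fraction of misclustered nodes under the best relabeling.

\begin{theorem}[Error bound for \textsc{URepSC} and \textsc{NRepSC}]\label{thm:main}
Let $C,\alpha>0$ and $\kappa=2(1+C+\alpha)/\sqrt C$. Let $\calG$ be drawn from an $\calR$-PP
model that satisfies Assumption~\ref{ass}, with $p\ge C\ln N/N$ and $\gamma>0$. With probability
at least $1-2N^{-\alpha}$, for both algorithms and every $\epsilon>0$,
\begin{equation}\label{eq:main}
  M(\bTheta,\hat\bTheta)\le1728\,\kappa^2\,(2+\epsilon)\,\frac{pN\ln N}{\gamma^2}.
\end{equation}
\end{theorem}

Appendix~\ref{app:theorem} derives the theorem from four lemmas, and
Appendix~\ref{app:lemmas} proves them.

\subsection{Discussion}

\paragraph{The original bound for \textsc{URepSC}:} Theorem~4.1 of \citet{GD22} asserts
\eqref{eq:main}, with the same probability and an unspecified constant $c=c(C,\alpha)$ in place
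of $1728\kappa^2$, under the further hypothesis $\gamma^2\ge c(2+\epsilon)pNK\ln N$. It is thus
a special case of Theorem~\ref{thm:main}.

\paragraph{The original bound for \textsc{NRepSC}:} Their Theorem~4.2 uses the eigengap
$\gamma'$ of the matrix $\bfQ^{-1}\bfY\tp\bfL\bfY\bfQ^{-1}$ with $\bfL$ and $\bfD$ replaced by their
expectations. As $\E\bfD=\Delta\bfI$, that matrix is $\bfY\tp\calL\bfY/\Delta$, so
$\gamma'=\gamma/\Delta$. The theorem asserts that there are constants $c_1,c_2,c_3$, depending
on $C$ and $\alpha$, such that under three further hypotheses, with probability at least
$1-2N^{-\alpha}$,
\[
  M(\bTheta,\hat\bTheta)\le32(2+\epsilon)
  \left[\frac{8c_3\sqrt K}{\gamma'}+c_1\right]^2\frac{pN\ln N}{\Delta^2}.
\]
For $c_1=c_3=\kappa$, the right side is at least $2048\,K\kappa^2(2+\epsilon)pN\ln N/\gamma^2$,
which is more than $K$ times the right side of \eqref{eq:main}. So this theorem follows too,
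without the three hypotheses. One of those hypotheses is $\sqrt{pN\ln N}/\Delta\le c_2$. If it
holds with $c_2=1/(2\kappa)$, then \eqref{eq:deg} and Lemma~\ref{lem:noise} below give
$\bfD\succeq(\Delta/2)\bfI$ on the event of Theorem~\ref{thm:main}. Our convention for singular
$\bfQ$ therefore plays no part in the original statement.

\begin{remark}[Explicit eigengaps]
Formula \eqref{eq:gap} below expresses $\gamma$ as a minimum over unit vectors $\bfz$ that sum to
zero on each cluster. For any set $T$ of nodes,
$\sum_{\{i,j\}\subseteq T}(z_i-z_j)^2=\abs{T}\sum_{i\in T}z_i^2-(\sum_{i\in T}z_i)^2$.
Applying this to each cluster gives $\gamma\ge\min\{p-q,\,r-s\}\,N/K$.

In the model of \citet{KSAM19}, $r>s$ and $\calR$ consists of $g\ge2$ disjoint cliques with
self-loops, each meeting each cluster in $N/(gK)$ nodes. By the same identity, the pairs inside
these intersections contribute at most $N/(gK)$ to $\sum(z_i-z_j)^2$. Discarding them gives
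$\gamma\ge(r-s)(1-1/g)N/K$. Both algorithms then misplace
$O_{C,\alpha}\big((2+\epsilon)pK^2\ln N/(r-s)^2\big)$ nodes. For the normalized algorithm,
\citet{KSAM19} obtained $K^3$ in place of $K^2$ and suspected that this was not tight.
Theorem~\ref{thm:main} confirms their suspicion.
\end{remark}

\begin{remark}[A sign condition]
In the proof of Lemma~D.4 of \citet{GD22}, an upper bound on a quadratic form is multiplied by
$(p-q)-(r-s)$. As written, that step needs this coefficient to be nonnegative, which the model
does not require. The decomposition \eqref{eq:w} covers both signs.
\end{remark}

\section{Conclusion}

The error bounds for \textsc{URepSC} and \textsc{NRepSC} follow from one deterministic
inequality and one count of closed walks. The regularity of $\calR$ is used to identify the
bottom eigenspace of the expected Laplacian and to make the expected degrees equal. Irregular
representation graphs, and the low-rank variants of the algorithms proposed by \citet{GD22},
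are not covered by this argument.

\begin{thebibliography}{99}
\bibitem[Bach and Jordan(2006)]{BJ06} F.~R. Bach and M.~I. Jordan. Learning spectral
clustering, with application to speech separation. \emph{Journal of Machine Learning
Research}, 7, 2006.
\bibitem[Davis and Kahan(1970)]{DK70} C.~Davis and W.~M. Kahan. The rotation of eigenvectors
by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7, 1970.
\bibitem[F\"uredi and Koml\'os(1981)]{FK81} Z.~F\"uredi and J.~Koml\'os. The eigenvalues of
random symmetric matrices. \emph{Combinatorica}, 1, 1981.
\bibitem[Gupta and Dukkipati(2022a)]{GD22} S.~Gupta and A.~Dukkipati. Consistency of
constrained spectral clustering under graph induced fair planted partitions. In
\emph{NeurIPS}, 2022. arXiv:2105.03714.
\bibitem[Gupta and Dukkipati(2022b)]{GD22b} S.~Gupta and A.~Dukkipati. On consistency of
constrained spectral clustering under representation-aware stochastic block model.
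arXiv:2203.02005, 2022.
\bibitem[Kleindessner et~al.(2019)]{KSAM19} M.~Kleindessner, S.~Samadi, P.~Awasthi, and
J.~Morgenstern. Guarantees for spectral clustering with fairness constraints. In
\emph{ICML}, 2019. arXiv:1901.08668.
\bibitem[Lei and Rinaldo(2015)]{LR15} J.~Lei and A.~Rinaldo. Consistency of spectral
clustering in stochastic block models. \emph{Annals of Statistics}, 43, 2015.
\bibitem[Meil\u{a}(2006)]{Meila06} M.~Meil\u{a}. The uniqueness of a good optimum for
K-means. In \emph{ICML}, 2006.
\bibitem[Meil\u{a}(2012)]{Meila12} M.~Meil\u{a}. Local equivalences of distances between
clusterings---a geometric perspective. \emph{Machine Learning}, 86, 2012.
\bibitem[Oliveira(2009)]{Oliveira09} R.~I. Oliveira. Concentration of the adjacency matrix
and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.
\bibitem[Rohe et~al.(2011)]{RCY11} K.~Rohe, S.~Chatterjee, and B.~Yu. Spectral clustering and
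the high-dimensional stochastic blockmodel. \emph{Annals of Statistics}, 39, 2011.
\bibitem[Shi and Malik(2000)]{SM00} J.~Shi and J.~Malik. Normalized cuts and image
segmentation. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 22, 2000.
\bibitem[Sinop(2016)]{Sinop16} A.~K. Sinop. How to round subspaces: a new spectral clustering
algorithm. In \emph{SODA}, 2016. arXiv:1503.00827.
\bibitem[Tropp(2012)]{Tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

The hypotheses of the theorem are in force from here on. Applying \eqref{eq:lap} to the
expected graph gives $0<\gamma\le2\Delta$. Let $\bfX=\bfL-\calL$ be the noise and let
$\eta=\norm{\bfX}$. The diagonal part of $\bfX$ is $\bfD-\Delta\bfI$, so
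\begin{equation}\label{eq:deg}
  \norm{\bfD-\Delta\bfI}\le\eta.
\end{equation}

Let $\calS$ be the $K$-dimensional space of vectors that are constant on each planted cluster.
The orthogonal projection $\bfP$ onto $\calS$ replaces each coordinate by its cluster mean.
Define $\hat\bfP$ in the same way for the returned partition; its rank is at most $K$. The first
lemma says that $\calS$ is the bottom eigenspace of $\calL$ within $\calW$.

\begin{lemma}\label{lem:expected}
We have $\calS\subseteq\calW$ and $\calL\calS\subseteq\calS$. Unit vectors $\bfx\in\calS$ and
$\bfz\in\calW\cap\calS^\perp$ satisfy $\bfx\tp\calL\bfx\le\mu_K$ and
$\bfz\tp\calL\bfz\ge\mu_{K+1}$.
\end{lemma}

To describe both algorithms at once, put $\bfB=\bfI$ for \textsc{URepSC} and $\bfB=\bfD/\Delta$
for \textsc{NRepSC}. When $\bfB\succ0$, let $\bfG=(\bfY\tp\bfB\bfY)^{1/2}$, which is $\bfI$ or
$\bfQ/\sqrt\Delta$. Extend the columns of $\bfV$ to an orthonormal eigenbasis
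$\bfv_1,\bfv_2,\dots$ of $\bfG^{-1}\bfY\tp\bfL\bfY\bfG^{-1}$ with eigenvalues
$\theta_1\le\theta_2\le\cdots$. The vectors $\bfh_j=\bfY\bfG^{-1}\bfv_j$ form a basis of $\calW$,
and
\begin{equation}\label{eq:basis}
  \bfh_i\tp\bfB\bfh_j=\delta_{ij},\qquad \bfh_i\tp\bfL\bfh_j=\theta_j\delta_{ij}.
\end{equation}
The algorithm's embedding is $\bfH=[\bfh_1,\dots,\bfh_K]$, up to a positive scalar that does not
affect $k$-means. The second lemma shows that the columns of $\bfH$ lie close to $\calS$.

\begin{lemma}\label{lem:vector}
If $\bfB\succ0$, every column $\bfh$ of $\bfH$ satisfies
$\norm{(\bfI-\bfP)\bfh}\le(6\eta/\gamma)\norm{\bfh}$.
\end{lemma}

The last two lemmas count the mistakes and bound the noise.

\begin{lemma}\label{lem:round}
$M(\bTheta,\hat\bTheta)\le\frac4K\norm{\bfP-\hat\bfP}_F^2$.
\end{lemma}

\begin{lemma}\label{lem:noise}
With probability at least $1-2N^{-\alpha}$, we have $\eta\le\kappa\sqrt{pN\ln N}$.
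\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:noise}, it suffices to show that every realization of $\calG$ satisfies
\begin{equation}\label{eq:det}
  M(\bTheta,\hat\bTheta)\le1728(2+\epsilon)\,\eta^2/\gamma^2.
\end{equation}
If $\eta>\Delta/2$, then $\eta>\gamma/4$, and \eqref{eq:det} holds because $M\le2$. Otherwise
\eqref{eq:deg} gives $\frac12\bfI\preceq\bfB\preceq\frac32\bfI$. Since $\bfH\tp\bfB\bfH=\bfI$, it
follows that $\frac23\bfI\preceq\bfH\tp\bfH\preceq2\bfI$. Hence $\norm{\bfH}_F^2\le2K$, and the
orthogonal projection $\bPi$ onto the column space of $\bfH$ has rank $K$ and satisfies
$\bPi\preceq\frac32\bfH\bfH\tp$. For $\bfT\in\{\bfP,\hat\bfP\}$ we have $\tr\bfT\le K$, so
\[
  \norm{\bfT-\bPi}_F^2=\tr\bfT+K-2\tr(\bfT\bPi)
  \le2\tr\big((\bfI-\bfT)\bPi\big)\le3\norm{(\bfI-\bfT)\bfH}_F^2.
\]
The quantity $\norm{(\bfI-\bfT)\bfH}_F^2$ is the $k$-means cost of the partition that defines
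$\bfT$. Thus $\norm{(\bfI-\hat\bfP)\bfH}_F^2\le(1+\epsilon)\norm{(\bfI-\bfP)\bfH}_F^2$. Starting
from Lemma~\ref{lem:round} and the triangle inequality, and ending with
Lemma~\ref{lem:vector}, we obtain
\begin{align*}
  M(\bTheta,\hat\bTheta)
  &\le\frac8K\Big(\norm{\bfP-\bPi}_F^2+\norm{\hat\bfP-\bPi}_F^2\Big)\\
  &\le\frac{24(2+\epsilon)}K\norm{(\bfI-\bfP)\bfH}_F^2
  \le\frac{24(2+\epsilon)}K\cdot\frac{36\eta^2}{\gamma^2}\cdot2K,
\end{align*}
which is \eqref{eq:det}.
\end{proof}

\section{Proof of technical lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:expected}}

As $\bfR\bfJ=d\bfJ$, a vector $\bfx$ lies in $\calW$ exactly when $\bfR\bfx=(d/N)\bfJ\bfx$. By
Assumption~\ref{ass}, each $\one_{\calC_k}$ has this property, so $\calS\subseteq\calW$.

Let $\calL_w$ be the Laplacian of the weights $w_{ij}$ in \eqref{eq:w}. It is positive
semidefinite and vanishes on $\calS$. By \eqref{eq:w},
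$\calL=s(N\bfI-\bfJ)+(q-s)(d\bfI-\bfR)+\calL_w$. Hence, with $\beta=sN+(q-s)d\ge0$,
\[
  \calL\bfx=\beta(\bfI-\bfJ/N)\bfx+\calL_w\bfx\qquad\text{for all }\bfx\in\calW.
\]
So $\calL$ maps $\calS$ into itself, with eigenvalues $0,\beta,\dots,\beta$ there, and its
quadratic form on $\calW$ splits over $\calS\oplus(\calW\cap\calS^\perp)$. A unit vector
$\bfz\in\calW\cap\calS^\perp$ has $\bfJ\bfz=0$, so
$\bfz\tp\calL\bfz=\beta+\bfz\tp\calL_w\bfz\ge\beta$. The $K$ smallest eigenvalues therefore come
from $\calS$. Thus $\mu_K=\beta$, and $\mu_{K+1}$ is the minimum of $\bfz\tp\calL\bfz$ over such
$\bfz$. This proves the lemma, and shows in addition that
\begin{equation}\label{eq:gap}
  \gamma=\min\Big\{\sum_{i<j}w_{ij}(z_i-z_j)^2:\ \bfz\in\calW\cap\calS^\perp,\ \norm{\bfz}=1\Big\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:vector}}

Let $\bfh=\bfh_j$ and $\theta=\theta_j$ with $j\le K$, and write
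\[
  \bfL-\theta\bfB=\calL-\theta\bfI+\bfF,\qquad\text{where }\bfF=\bfX-\theta(\bfB-\bfI).
\]
Then $\norm{\bfF}\le3\eta$. For \textsc{URepSC} this is clear, as $\bfF=\bfX$. For
\textsc{NRepSC}, \eqref{eq:lap} and \eqref{eq:basis} give
$0\le\theta=\bfh\tp\bfL\bfh\le2\bfh\tp\bfD\bfh=2\Delta$, and \eqref{eq:deg} gives
$\norm{\bfB-\bfI}\le\eta/\Delta$.

The span of $\bfh_K,\bfh_{K+1},\dots$ has codimension $K-1$ in $\calW$, so it contains a unit
vector $\bfx\in\calS$. By \eqref{eq:basis} and Lemma~\ref{lem:expected},
\[
  0\le\bfx\tp(\bfL-\theta\bfB)\bfx\le\mu_K-\theta+3\eta,
  \qquad\text{and so}\qquad \mu_{K+1}-\theta\ge\gamma-3\eta.
\]
Now let $\bfz=(\bfI-\bfP)\bfh\in\calW\cap\calS^\perp$. This vector is orthogonal to
$(\bfL-\theta\bfB)\bfh$ by \eqref{eq:basis}. It is also orthogonal to
$(\calL-\theta\bfI)\bfP\bfh$, which lies in $\calS$. Therefore
\[
  0=\bfz\tp(\bfL-\theta\bfB)\bfh=\bfz\tp(\calL-\theta\bfI)\bfz+\bfz\tp\bfF\bfh
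  \ge(\gamma-3\eta)\norm{\bfz}^2-3\eta\norm{\bfz}\,\norm{\bfh}.
\]
As $\norm{\bfz}\le\norm{\bfh}$, we conclude that $\gamma\norm{\bfz}\le6\eta\norm{\bfh}$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Call a planted cluster and a returned cluster \emph{partners} if their intersection contains
more than half of each. A cluster has at most one partner, so we can relabel the returned
clusters to give partners equal labels.

Let $i$ be a node that is misclustered under this labeling, with planted cluster $\calC$ and
returned cluster $\hat\calC$. These two are not partners, so their symmetric difference contains
at least half of the larger one. Row $i$ of $\bfP-\hat\bfP$ therefore has squared norm
\[
  \Big\lVert\frac{\one_{\calC}}{\abs{\calC}}-\frac{\one_{\hat\calC}}{\abs{\hat\calC}}\Big\rVert^2
  =\frac{\abs{\calC}+\abs{\hat\calC}-2\abs{\calC\cap\hat\calC}}{\abs{\calC}\,\abs{\hat\calC}}
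  =\frac{\abs{\calC\,\triangle\,\hat\calC}}{\abs{\calC}\,\abs{\hat\calC}}
  \ge\frac1{2\abs{\calC}}=\frac K{2N}.
\]
So at most $(2N/K)\norm{\bfP-\hat\bfP}_F^2$ nodes are misclustered, and each contributes $2/N$
to the error. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

For a pair $f=\{i,j\}$ of distinct nodes, put $\xi_f=A_{ij}-\E A_{ij}$ and
$\bfL_f=(\bfe_i-\bfe_j)(\bfe_i-\bfe_j)\tp$, where $\bfe_i$ is a standard basis vector. Then
$\bfX=\sum_f\xi_f\bfL_f$. The $\xi_f$ are independent and centered, and
$\abs{\E\xi_f^k}\le\E\xi_f^2\le p$ for $k\ge2$. An entry of $\bfL_f$ is $\pm1$ if both of its
indices lie in $f$, and is $0$ otherwise. Expanding the trace gives
\[
  \E\tr\bfX^m=\sum\pm\,\E[\xi_{f_1}\cdots\xi_{f_m}],
\]
where the sum is over the walks $i_0,f_1,i_1,\dots,f_m,i_m$ with $i_m=i_0$ and
$i_{\ell-1},i_\ell\in f_\ell$ for every $\ell$. Steps with $i_\ell=i_{\ell-1}$ are allowed.

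Group the walks by the partition of $[m]$ in which $\ell$ and $\ell'$ share a block when
$f_\ell=f_{\ell'}$. If some block is a singleton, the expectation is zero. Otherwise its absolute
value is at most $p^b$, where $b$ is the number of blocks. At most $N\cdot N^b\cdot2^m$ walks
have a given partition. Indeed, building the walk from left to right, there are $N$ choices for
$i_0$ and at most two for each later $i_\ell$. The pair $f_\ell$ is already determined unless
$\ell$ is the first element of its block, in which case there are at most $N$ choices, because
$f_\ell$ must contain $i_{\ell-1}$.

Let $a_{m,b}$ count the partitions of $[m]$ into $b$ blocks of size at least two, with
$a_{0,0}=1$. Then
\[
  \abs{\E\tr\bfX^m}\le N2^m\sum_{b\ge0}a_{m,b}(pN)^b,
  \qquad\text{and}\qquad
  \sum_{m\ge0}a_{m,b}\frac{t^m}{m!}=\frac{(e^t-1-t)^b}{b!}.
\]
The identity on the right follows by expanding $(\sum_{k\ge2}t^k/k!)^b$, in which the coefficient
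of $t^m/m!$ counts the same partitions with their blocks ordered. For $0\le t\le1$ we have
$e^t-1-t\le t^2$. Since $\eta$ or $-\eta$ is an eigenvalue of $\bfX$,
\[
  \E e^{t\eta/2}\le2\,\E\tr\cosh(t\bfX/2)
  \le2\sum_{m\ge0}\frac{t^m}{2^m\,m!}\abs{\E\tr\bfX^m}
  \le2Ne^{pN(e^t-1-t)}\le2Ne^{pNt^2}.
\]
Take $t=\sqrt{C\ln N/(pN)}\le1$, so that the last expression equals $2N^{1+C}$. By Markov's
inequality, with probability at least $1-2N^{-\alpha}$ we have $t\eta/2\le(1+C+\alpha)\ln N$,
which is the inequality $\eta\le\kappa\sqrt{pN\ln N}$. \qed

\end{document}
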